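\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short convergence proof for misspecified monotone\\
variational inequality and convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a monotone variational inequality depends on a parameter that is
learnt while the problem is being solved. Ahmadi and Shanbhag showed that
iterative Tikhonov regularization still converges to the least-norm solution.
Their proof, like the usual proofs without learning, compares the iterates with
the exact solutions of the regularized problems. We give a shorter proof in which
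these solutions never appear. A projected step contracts the residual of the
regularized map, and one scalar recursion shows that this residual is negligible
relative to the regularization parameter. That fact alone forces every cluster
point to be the least-norm solution. No fixed-point or existence theorem is used.
We also give brief proofs, under weaker hypotheses, of the two other theorems of
Ahmadi and Shanbhag, on extragradient schemes and on weakly sharp learning
problems. Finally, we recover their three rate bounds, one of them with a
corrected constant.
\end{abstract}

\section{Introduction}
The data of an equilibrium or optimization problem often have to be estimated, and
it is natural to start computing before the estimation has finished. Let
$X\subseteq\Real^n$ and $\Theta\subseteq\Real^m$ be nonempty closed convex sets,
and let $\theta^*$ solve the convex learning problem
\begin{equation}
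\min_{\theta\in\Theta}\ g(\theta). \tag{$\mathcal L$}
\end{equation}
Given $F:X\times\Theta\to\Real^n$, the misspecified variational inequality asks
for an $x\in X$ with
\begin{equation}
(y-x)^TF(x;\theta^*)\ge 0\qquad\forall y\in X, \tag{$\mathcal V(\theta^*)$}
\end{equation}
and, for $f$ convex in $x$, the misspecified optimization problem is
\begin{equation}
\min_{x\in X}\ f(x,\theta^*). \tag{$\mathcal C(\theta^*)$}
\end{equation}
In both cases $X^*$ denotes the solution set.

Ahmadi and Shanbhag~\cite{AS} study schemes whose $k$th step in $x$ uses only the
$k$th estimate $\theta_k$ of $\theta^*$. Their paper contains three theorems. We
regard the last as the main one: it has the longest proof, and it states that a
regularized projection scheme converges to the least-norm solution of
$(\mathcal V(\theta^*))$ \cite[Theorem~21]{AS}. Our purpose is to prove it more
simply.

\subsection{Earlier and related approaches}

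\paragraph{Following the Tikhonov path:}
Iterative regularization goes back to Bakushinskii and Polyak~\cite{BP}. The
standard analysis introduces the solution $z(\epsilon)$ of the variational
inequality with map $F+\epsilon I$. It shows that $z(\epsilon)$ exists, that it
tends to the least-norm solution as $\epsilon\to0$ (Browder~\cite{Br}), that it
moves slowly with $\epsilon$, and that the iterates keep up with it. This is the
route of Kannan and Shanbhag~\cite{KS} and, recently, of Tatarenko and
Hacker~\cite[Lemma~4 and Theorem~6]{TH}. The proof in~\cite{AS} uses two such
paths, one for $\theta_k$ and one for $\theta^*$, and four lemmas to relate them to
the iterates. The first path can be removed by treating learning as an error in
$F$. The resulting one-path proof is the simplest earlier argument that we know,
and it is the one with which we compare ours.

\paragraph{Following the residual:}
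Our argument is closest to recent work on anchored gradient methods.
Chen~\cite[Theorem~1]{Ch} shows, without constraints, that the regularized residual
contracts at each step up to a drift caused by the change of the map; see also
Surina et al.~\cite{Su}. Cai and Zheng~\cite{CZ} handle constraints through a
recursion for $\|x_{k+1}-x_k\|$. These results bound the residual by $O(1/\sqrt k)$
for particular schedules, which violate Assumption~\ref{as:steps}(c) below, and
they do not identify a limit of the iterates. Taylor, Hendrickx and
Glineur~\cite{THG} prove contraction of the residual for proximal gradient steps in
convex minimization, and Lemma~\ref{lem:res} is the analogue for a general map. A
continuous-time relative of these arguments is due to Cominetti, Peypouquet and
Sorin~\cite{CPS}. Our last step, in which an inequality is divided by the
regularization parameter, is the device used for the exact path in~\cite{Br} and
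for hierarchical fixed-point iterations by Maing\'e and Moudafi~\cite{MM}.

\paragraph{Other misspecified problems:}
Jiang and Shanbhag~\cite{JS} treat stochastic problems. Dey et al.~\cite{Dey} allow
misspecified nonlinear constraints and prove ergodic bounds for an augmented
Lagrangian scheme.

\subsection{Contributions and outline}

\noindent{\bf (i) The regularized scheme:}
Section~\ref{sec:reg} contains the whole proof of the main theorem. The observation
behind it is that the hypotheses of~\cite{AS} make the regularized residual
$o(\epsilon_k)$, and that a point with so small a residual can play the role of
$z(\epsilon_k)$ itself. The residual that we use does not involve the steplength,
so irregular steplengths, which the theorem allows, need no attention.
Table~\ref{tab:compare} shows what is saved.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & One-path proof & Section~\ref{sec:reg}\\
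\hline\hline
$X^*\neq\emptyset$ & existence theorem & part of the conclusion\\ \hline
Solvability of regularized problems & fixed-point theorem & not needed\\ \hline
Quantity that contracts & distance to $z(\epsilon_k)$ & residual at the iterate\\ \hline
Change of $\epsilon_k$ & sensitivity bound for $z(\epsilon)$ & triangle inequality\\ \hline
Scalar recursions & one & one\\ \hline
Identification of the limit & for the path, then transferred & directly for the iterates\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs}
\label{tab:compare}
\end{table}

\noindent{\bf (ii) The other two theorems:}
Section~\ref{sec:extra} proves the extragradient theorem \cite[Theorem~16]{AS} with
a steplength bound that does not depend on the initial misspecification.
Section~\ref{sec:sharp} proves the theorem on weakly sharp learning problems
\cite[Theorem~11]{AS}; there our residual lemma shows that learning ends after
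finitely many steps. Both proofs are short arrangements of classical ideas, which
are credited where they are used.

\medskip
\noindent{\bf (iii) Rates:}
For completeness, Section~\ref{sec:rates} derives the three rate bounds
of~\cite{AS} from standard estimates.

\section{Misspecified monotone variational inequality problems}
Let $\Pi_Y$ be the Euclidean projection onto a closed convex set $Y$. The point
$p=\Pi_Y(w)$ is the unique point of $Y$ with
\begin{equation}\label{eq:proj}
(p-y)^T(p-w)\le 0\qquad\forall y\in Y.
\end{equation}
Every scheme in this paper starts from $x_0\in X$ and $\theta_0\in\Theta$ and
updates the parameter by
\begin{equation}
\theta_{k+1}:=\Pi_\Theta\big(\theta_k-\gamma_{g,k}\nabla g(\theta_k)\big),
\qquad k\ge0. \tag{Learn}
\end{equation}
The next two assumptions are those of~\cite[Section~3]{AS}.

\begin{assumption}\label{as:g}
The function $g$ is $\eta_g$-strongly convex and has a $G_g$-Lipschitz gradient,
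and $\gamma_{g,k}=\gamma_g\in(0,2/G_g)$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:F}
Each map $F(\cdot;\theta)$ is monotone and $L_{F,x}$-Lipschitz on $X$. Each map
$F(x;\cdot)$ is $L_{F,\theta}$-Lipschitz on $\Theta$.
\end{assumption}

As in~\cite{AS}, we use the textbook rate of the projected gradient method. If $h$
is $\eta$-strongly convex with a $G$-Lipschitz gradient on $Y$ and $0<\gamma<2/G$,
then $y\mapsto\Pi_Y(y-\gamma\nabla h(y))$ is a contraction of $Y$ with factor
$(1-\gamma\eta(2-\gamma G))^{1/2}$.\footnote{The projection ignores directions
orthogonal to the affine hull of $Y$, so one may assume that $Y$ has interior
points. If $h$ is $C^2$, the symmetric matrix $I-\gamma\nabla^2h$ has eigenvalues
$1-\gamma\lambda$ with $\lambda\in[\eta,G]$, and
$(1-\gamma\lambda)^2=1-\gamma\lambda(2-\gamma\lambda)\le1-\gamma\eta(2-\gamma G)$.
For general $h$, mollify near a segment in the interior of $Y$ and extend to $Y$ by
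continuity.} Under Assumption~\ref{as:g} this gives
\begin{equation}\label{eq:learn}
\delta_k\triangleq\|\theta_k-\theta^*\|\le q_g^k\delta_0,\qquad
q_g\triangleq\big(1-\gamma_g\eta_g(2-\gamma_gG_g)\big)^{1/2}<1.
\end{equation}
We also note that, by monotonicity,
\begin{equation}\label{eq:mono}
(x-y)^TF(x;\theta^*)\ge(x-y)^TF(y;\theta^*)\ge0\qquad\forall x\in X,\ y\in X^*.
\end{equation}

\subsection{The regularized scheme}\label{sec:reg}

\begin{algorithm}[{\bf Regularized projection with learning}]\label{alg:reg}
Update $\theta_k$ by {\rm(Learn)} and set
\[
x_{k+1}:=\Pi_X\big(x_k-\gamma_{f,k}A_k(x_k)\big),\qquad\text{where }
A_k(x)\triangleq F(x;\theta_k)+\epsilon_kx .
\]
\end{algorithm}

\begin{assumption}\label{as:steps}
The numbers $\epsilon_k$ are positive and tend to zero, and
\[
\begin{array}{ll}
\text{\rm(a)}\ \ 0<\gamma_{f,k}\le\epsilon_k/(L_{F,x}+\epsilon_k)^2;\qquad &
\text{\rm(b)}\ \ \sum_k\gamma_{f,k}\epsilon_k=\infty;\\[4pt]
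\text{\rm(c)}\ \ |\epsilon_k-\epsilon_{k-1}|=o(\gamma_{f,k}\epsilon_k^2); &
\text{\rm(d)}\ \ q_g^{k-1}=o(\gamma_{f,k}\epsilon_k^2).
\end{array}
\]
\end{assumption}

Conditions (a)--(d) are contained in \cite[Assumption~14]{AS}, and
$\epsilon_k\to0$ is part of the description of iterative regularization given
there.

For a map $A:X\to\Real^n$ and a point $x\in X$, define the \emph{residual}
\[
R(A,x)\triangleq\min\big\{c\ge0:\ (x-y)^TA(x)\le c\,\|x-y\|\ \ \forall y\in X\big\}.
\]
This is the tangent residual of~\cite{COZ}. By the Cauchy--Schwarz inequality it is
finite, and for any other map $B$,
\begin{equation}\label{eq:tri}
R(A,x)\le R(B,x)+\|A(x)-B(x)\|.
\end{equation}
We need one lemma.

\begin{lemma}[{\bf Residual after a projected step}]\label{lem:res}
Let $\gamma>0$, let $S\triangleq I-\gamma A$ be $\rho$-Lipschitz on $X$, and let
$x\in X$ and $x^+=\Pi_X(S(x))$. Then
\[
R(A,x^+)\le\frac{\rho}{\gamma}\,\|x-x^+\|\le\rho\,R(A,x).
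\]
\end{lemma}
\begin{proof}
We have $\gamma A(x^+)=(x^+-S(x))+(S(x)-S(x^+))$. Hence, by~\eqref{eq:proj}, for
all $y\in X$,
\[
\gamma(x^+-y)^TA(x^+)\le(x^+-y)^T\big(S(x)-S(x^+)\big)\le\rho\,\|x-x^+\|\,\|x^+-y\|,
\]
which is the first inequality. For the second, \eqref{eq:proj} with $y=x$ gives
\[
\|x-x^+\|^2\le\gamma(x-x^+)^TA(x)\le\gamma R(A,x)\,\|x-x^+\|.\qedhere
\]
\end{proof}

\begin{theorem}[{\bf Convergence to the least-norm solution}]\label{thm:main}
Let Assumptions~\ref{as:g}--\ref{as:steps} hold and let $X$ be compact. Then $X^*$
has a unique element $x^*$ of least norm, and the iterates of
Algorithm~\ref{alg:reg} satisfy $x_k\to x^*$ and $\theta_k\to\theta^*$.
\end{theorem}
\begin{proof}
Put $M\triangleq\max_{x\in X}\|x\|$ and $a_k\triangleq\gamma_{f,k}\epsilon_k$, so
that $0<a_k\le1$ by (a). By~\eqref{eq:learn} and (d), both $\delta_{k-1}$ and
$\delta_k$ are $o(a_k\epsilon_k)$. In particular $\theta_k\to\theta^*$.

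\smallskip
\noindent\emph{(i) The ratio $u_k\triangleq R(A_k,x_{k+1})/\epsilon_k$ tends to
zero.} The map $A_k$ is $\epsilon_k$-strongly monotone and
$(L_{F,x}+\epsilon_k)$-Lipschitz. Expanding the square and using (a), we see that
$I-\gamma_{f,k}A_k$ is Lipschitz with constant
\[
\big(1-2a_k+\gamma_{f,k}^2(L_{F,x}+\epsilon_k)^2\big)^{1/2}\le(1-a_k)^{1/2}\le1-a_k/2 .
\]
Also, by (c),
\[
\|A_k(x_k)-A_{k-1}(x_k)\|\le L_{F,\theta}(\delta_k+\delta_{k-1})
+M|\epsilon_k-\epsilon_{k-1}|=o(a_k\epsilon_k).
\]
Lemma~\ref{lem:res} and~\eqref{eq:tri} therefore give
\begin{equation}\label{eq:rec}
u_k\le\Big(1-\frac{a_k}2\Big)\frac{R(A_k,x_k)}{\epsilon_k}
\le\Big(1-\frac{a_k}2\Big)\frac{\epsilon_{k-1}}{\epsilon_k}\,u_{k-1}+o(a_k).
\end{equation}
By (c) again, $\epsilon_{k-1}/\epsilon_k=1+o(a_k)$. So for any $\sigma>0$ we have
$u_k-\sigma\le(1-a_k/4)(u_{k-1}-\sigma)$ for all large $k$. Since
$\prod_k(1-a_k/4)=0$ by (b), it follows that $\limsup_k u_k\le\sigma$. Thus
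$u_k\to0$.

\smallskip
\noindent\emph{(ii) Every cluster point $\bar x$ of $\{x_k\}$ is the least-norm
solution.} By the definition of $u_k$, for all $y\in X$,
\begin{equation}\label{eq:approx}
(x_{k+1}-y)^TF(x_{k+1};\theta^*)+\epsilon_k(x_{k+1}-y)^Tx_{k+1}
\le(\epsilon_ku_k+L_{F,\theta}\delta_k)\,\|x_{k+1}-y\|.
\end{equation}
The right side is $o(\epsilon_k)$. Passing to the limit along a subsequence with
$x_{k+1}\to\bar x$ gives $(\bar x-y)^TF(\bar x;\theta^*)\le0$, so $\bar x\in X^*$.
Now let $y\in X^*$. The first term of~\eqref{eq:approx} is nonnegative
by~\eqref{eq:mono}. Dropping it, dividing by $\epsilon_k$ and passing to the same
limit gives $(\bar x-y)^T\bar x\le0$, that is,
\[
\|y\|^2\ge\|\bar x\|^2+\|y-\bar x\|^2\qquad\forall y\in X^*.
\]
Hence $\bar x$ is the unique element of least norm in $X^*$. As $X$ is compact, the
whole sequence converges to it.
\end{proof}

\noindent{\bf Remark:} Compactness may be replaced by the assumption
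$X^*\ne\emptyset$, which admits complementarity problems. Fix $y\in X^*$.
Inequalities~\eqref{eq:mono} and~\eqref{eq:approx} do not use compactness, and they
give $\|x_{k+1}-y\|\le\|y\|+u_k+o(1)$. Hence $\|x_k\|\le2\|y\|+u_{k-1}+o(1)$. Using
this bound in place of $M$ adds a term $o(a_k)u_{k-1}$ to~\eqref{eq:rec}, which is
absorbed in the factor $1-a_k/4$. So $u_k\to0$, the iterates are bounded, and part
(ii) applies unchanged.

\subsection{The extragradient scheme}\label{sec:extra}

\begin{algorithm}[{\bf Extragradient steps with learning}]\label{alg:extra}
Update $\theta_k$ by {\rm(Learn)} and set
\[
z_{k+1}:=\Pi_X\big(x_k-\tau F(x_k;\theta_k)\big),\qquad
x_{k+1}:=\Pi_X\big(x_k-\tau F(z_{k+1};\theta_k)\big).
\]
\end{algorithm}

We derive the classical inequality of Korpelevich~\cite{Ko} (see also~\cite{Ne})
for the map $F(\cdot;\theta_k)$, so that learning enters through a single term. The
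proof then ends with the usual quasi-Fej\'er argument~\cite{Co}. We
use~\eqref{eq:proj} in the following form: if $p=\Pi_Y(x-v)$, then
\begin{equation}\label{eq:three}
\|p-y\|^2\le\|x-y\|^2-\|p-x\|^2-2(p-y)^Tv\qquad\forall y\in Y.
\end{equation}

\begin{theorem}[{\bf Convergence of the extragradient iterates}]\label{thm:extra}
Let Assumptions~\ref{as:g} and~\ref{as:F} hold, let $X^*\neq\emptyset$, and let
$0<\tau<1/L_{F,x}$. Then in Algorithm~\ref{alg:extra}, $\{x_k\}$ converges to a
point of $X^*$ and $\theta_k\to\theta^*$.
\end{theorem}
\begin{proof}
Fix $y\in X^*$. Write $z=z_{k+1}$, $F_k=F(\cdot;\theta_k)$, and
\[
d_k=\|x_k-y\|,\quad s_k=\|x_k-z\|,\quad e_k=\tau L_{F,\theta}\delta_k,\quad
c=\tfrac12(1-\tau^2L_{F,x}^2)\in(0,\tfrac12].
\]
Apply~\eqref{eq:three} to $p=x_{k+1}$ with test point $y$, and to $p=z$ with test
point $x_{k+1}$. The sum is
\[
d_{k+1}^2\le d_k^2-s_k^2
+\Big[2\tau(z-x_{k+1})^T\big(F_k(z)-F_k(x_k)\big)-\|z-x_{k+1}\|^2\Big]
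-2\tau(z-y)^TF_k(z).
\]
The bracket is at most $\tau^2L_{F,x}^2s_k^2$. By~\eqref{eq:mono},
$-2\tau(z-y)^TF_k(z)\le2e_k\|z-y\|\le2e_k(d_k+s_k)$. Since
$2e_ks_k\le cs_k^2+e_k^2/c$ and $c\le1$, we obtain
\begin{equation}\label{eq:fejer}
d_{k+1}^2\le d_k^2-2cs_k^2+2e_k(d_k+s_k)\le(d_k+e_k/c)^2-cs_k^2 .
\end{equation}
By~\eqref{eq:learn}, $\theta_k\to\theta^*$ and $\sum_ke_k<\infty$. The sequence
$d_k+\sum_{j\ge k}e_j/c$ is nonincreasing, so $\{d_k\}$ converges, and
\eqref{eq:fejer} then gives $s_k\to0$. The bounded sequence $\{x_k\}$ thus has a
cluster point $\bar x$, and $\bar x=\Pi_X(\bar x-\tau F(\bar x;\theta^*))$.
By~\eqref{eq:proj}, $\bar x\in X^*$. For $y=\bar x$, the limit of $\{d_k\}$ is zero.
\end{proof}

\noindent{\bf Remark:} In \cite[Theorem~16]{AS}, $\Theta$ is bounded and
$\tau^2<1/(L_{F,x}^2+2L_{F,\theta}\delta_0)$, which implies our steplength
condition. The necessary hypothesis $X^*\ne\emptyset$ is implicit there.

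\section{Misspecified convex optimization}
We now turn to $(\mathcal C(\theta^*))$. Throughout, $g$ and all the functions
$f(\cdot,\theta)$ are convex.

\begin{algorithm}[{\bf Gradient steps with learning}]\label{alg:grad}
Update $\theta_k$ by {\rm(Learn)} and set $x_{k+1}:=\Pi_X(x_k-\gamma_{f,k}v_k)$,
where $v_k=\nabla_xf(x_k,\theta_k)$ or, in the nonsmooth case,
$v_k\in\partial_xf(x_k,\theta_k)$.
\end{algorithm}

\begin{assumption}\label{as:smooth}
Each $f(\cdot,\theta)$ has a $G_{f,x}$-Lipschitz gradient on $X$, and $g$ has a
$G_g$-Lipschitz gradient on $\Theta$.
\end{assumption}

We recall a standard estimate. Let $h$ be convex with a $G$-Lipschitz gradient on
$Y$, let $x,y\in Y$, and let $x^+=\Pi_Y(x-\gamma\nabla h(x))$ with
$0\le\gamma\le1/G$. Convexity and the quadratic upper bound at $x$ give
$h(x^+)-h(y)\le(x^+-y)^T\nabla h(x)+\frac G2\|x^+-x\|^2$. Together
with~\eqref{eq:three}, this yields
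\begin{equation}\label{eq:descent}
2\gamma\big(h(x^+)-h(y)\big)\le\|x-y\|^2-\|x^+-y\|^2 .
\end{equation}

\subsection{Weakly sharp learning problems}\label{sec:sharp}
Here $g$ need not be strongly convex. The nonempty solution set $\Theta^*$ of
$(\mathcal L)$ is \emph{weakly sharp} if, for some $\alpha>0$, we have
$g(\theta)-\min_\Theta g\ge\alpha\dist(\theta,\Theta^*)$ on $\Theta$. Sharpness is
known to give finite termination when the residual tends to zero \cite{Po,BF}.
Lemma~\ref{lem:res} shows that this also happens with diminishing steplengths.

\begin{theorem}[{\bf Diminishing steplengths}]\label{thm:sharp}
Let Assumption~\ref{as:smooth} hold, let $X$ be compact, and let $\Theta^*$ be
weakly sharp. Suppose that each of $\{\gamma_{f,k}\}$ and $\{\gamma_{g,k}\}$ is
nonnegative, tends to zero and has infinite sum. Then in Algorithm~\ref{alg:grad},
$\theta_k$ equals a fixed $\theta^*\in\Theta^*$ for all large $k$, and $\{x_k\}$
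converges to a minimizer of $f(\cdot,\theta^*)$ over $X$.
\end{theorem}
\begin{proof}
After discarding finitely many steps, we have $\gamma_{g,k}\le1/G_g$ and
$\gamma_{f,k}\le1/G_{f,x}$. If $\theta\in\Theta\setminus\Theta^*$ and
$p=\Pi_{\Theta^*}(\theta)$, then
$\alpha\|\theta-p\|\le g(\theta)-g(p)\le(\theta-p)^T\nabla g(\theta)$. So
$R(\nabla g,\theta)\ge\alpha$, the residual being taken over $\Theta$.

Suppose that $\theta_{k+1}\notin\Theta^*$. Lemma~\ref{lem:res} with $\rho=2$ gives
$\|\theta_{k+1}-\theta_k\|\ge\alpha\gamma_{g,k}/2$, and~\eqref{eq:descent} with
$y=x=\theta_k$ gives $g(\theta_k)-g(\theta_{k+1})\ge\alpha^2\gamma_{g,k}/8$. (Both
bounds are trivial if $\gamma_{g,k}=0$.) This cannot hold for all $k$, because $g$
is bounded below on $\Theta$. So some iterate is a point $\theta^*\in\Theta^*$, and
(Learn) leaves that point fixed.

From then on, \eqref{eq:descent} applies to $h=f(\cdot,\theta^*)$. For every
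minimizer $y$, it shows that $\|x_k-y\|$ is nonincreasing and that
$\sum_k\gamma_{f,k}(h(x_{k+1})-h(y))<\infty$. By the second fact and compactness,
some cluster point of $\{x_k\}$ is a minimizer. By the first, the sequence
converges to it.
\end{proof}

\noindent{\bf Remark:} This contains \cite[Theorem~11]{AS}. Indeed, Assumption~8 of
that paper makes $\nabla_xf(\cdot,\theta^*)$, and hence $X^*$, the same for all
$\theta^*\in\Theta^*$. We do not need Lipschitz dependence on $\theta$, square
summable steplengths, or $\gamma_{f,k}=\gamma_{g,k}$.

\subsection{Rates under strongly convex learning}\label{sec:rates}
The three parts below correspond to Propositions 4, 6 and 14(ii) of~\cite{AS}.

\begin{proposition}[{\bf Rate bounds}]\label{prop:rates}
Let Assumption~\ref{as:g} hold, let $x^*\in X^*$, and put $f^*=f(x^*,\theta^*)$ and
$d_k=\|x_k-x^*\|$. Run Algorithm~\ref{alg:grad} with $\gamma_{f,k}=\gamma_f>0$. In
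{\rm(ii)} and {\rm(iii)}, suppose that each $f(x,\cdot)$ is
$L_{f,\theta}$-Lipschitz.
\begin{enumerate}
\item[\rm(i)] Let Assumption~\ref{as:smooth} hold and let $\gamma_f<2/G_{f,x}$.
Suppose that each $f(\cdot,\theta)$ is $\eta_f$-strongly convex and that
$\nabla_xf(x^*,\cdot)$ is $L_\theta$-Lipschitz. With
$q_x=(1-\gamma_f\eta_f(2-\gamma_fG_{f,x}))^{1/2}$ and $q=\max(q_x,q_g)$,
\[
d_{k+1}\le q_x^{k+1}d_0+(k+1)\gamma_fL_\theta\,q^k\delta_0 .
\]
\item[\rm(ii)] Let Assumption~\ref{as:smooth} hold and let $\gamma_f\le1/G_{f,x}$.
Suppose that $X$ has diameter $D<\infty$ and that each $\nabla_xf(x,\cdot)$ is
$G_{f,\theta}$-Lipschitz. With $\bar x_K=\frac1K\sum_{k=1}^Kx_k$,
\[
|f(\bar x_K,\theta_K)-f^*|\le\frac{d_0^2}{2\gamma_fK}
+\delta_0\Big(\frac{DG_{f,\theta}}{(1-q_g)K}+L_{f,\theta}q_g^K\Big).
\]
\item[\rm(iii)] Suppose that $\|v_k\|\le M$ for all $k$ and that
$\gamma_f=d_0/(M\sqrt{K+1})$. With $\bar x_K=\frac1{K+1}\sum_{k=0}^Kx_k$,
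\[
|f(\bar x_K,\theta_K)-f^*|\le\frac{Md_0}{\sqrt{K+1}}
+\delta_0\Big(\frac{2L_{f,\theta}}{(1-q_g)(K+1)}+L_{f,\theta}q_g^K\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The map $x\mapsto\Pi_X(x-\gamma_f\nabla_xf(x,\theta_k))$ is a
$q_x$-contraction. It moves $x^*$ by at most $\gamma_fL_\theta\delta_k$, since the
same map with $\theta^*$ fixes $x^*$. Hence
$d_{k+1}\le q_xd_k+\gamma_fL_\theta q_g^k\delta_0$, and the bound follows by
induction.

(ii) The function $f(\cdot,\theta^*)-f(\cdot,\theta_k)$ has a gradient of norm at
most $G_{f,\theta}\delta_k$, so it varies by at most $DG_{f,\theta}\delta_k$ over
$X$. Thus~\eqref{eq:descent} for $h=f(\cdot,\theta_k)$ gives
\[
f(x_{k+1},\theta^*)-f^*\le\frac{d_k^2-d_{k+1}^2}{2\gamma_f}+DG_{f,\theta}\delta_k .
\]
Average over $0\le k<K$, using convexity and $\sum_k\delta_k\le\delta_0/(1-q_g)$.
This bounds the nonnegative number $f(\bar x_K,\theta^*)-f^*$. Finally,
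$|f(\bar x_K,\theta_K)-f(\bar x_K,\theta^*)|\le L_{f,\theta}q_g^K\delta_0$.

(iii) Nonexpansiveness of $\Pi_X$ and the subgradient inequality give
$d_{k+1}^2\le d_k^2-2\gamma_f(f(x_k,\theta_k)-f(x^*,\theta_k))+\gamma_f^2M^2$. Hence
\[
f(x_k,\theta^*)-f^*\le\frac{d_k^2-d_{k+1}^2}{2\gamma_f}+\frac{\gamma_fM^2}2
+2L_{f,\theta}\delta_k .
\]
Average over $0\le k\le K$, insert the value of $\gamma_f$, and finish as in (ii).
\end{proof}

\noindent{\bf Remark:} In \cite[Proposition~6]{AS}, part (ii) is stated with a
bound $C\ge\sup_{x\in X}\|x\|$ in place of $D\le2C$. That constant is too small.
Take $X=[-1,1]$, $\Theta=[-1,3]$, $f(x,\theta)=\theta x$,
$g(\theta)=\frac12(\theta-3)^2$, $\gamma_f=2$, $\gamma_g=1$ and $x_0=\theta_0=-1$.
Then $q_g=0$, $x^*=-1$, $x_1=1$ and $\theta_1=3$. At $K=1$ the error is $6$,
whereas the bound with $C=1$ is $4$.

\section{Concluding remarks}
Convergence of the regularized scheme to the least-norm solution follows from the
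single estimate $R(A_k,x_{k+1})=o(\epsilon_k)$. The residual depends on the map
only through its value at the current point, so learning and the change of
regularization are both handled by the triangle inequality~\eqref{eq:tri}, and no
auxiliary problem has to be solved. The same inequality gives
$R(F(\cdot;\theta^*),x_{k+1})=O(\epsilon_k)$. Like the proof in~\cite{AS}, ours
gives no rate for $\|x_k-x^*\|$ in the merely monotone case.

\end{document}
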